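# Fast Rates from Few Pairs: Optimal Budgets for Ranking with Incomplete $U$-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a low-noise condition, minimizers of the empirical ranking risk, an average over all pairs of $n$ observations, converge at rates as fast as $1/n$. Clémençon, Bellet and Colin showed that a random subset of the pairs preserves these rates, but the number of pairs they require grows to $n^2$ as the rate approaches $1/n$. We determine how many are needed. At rate $1/n$, minimizing the incomplete $U$-statistic takes $n^2$ pairs when the label has three or more values, but only $n^{7/4}$ when it is binary. The reason is a sharp inequality between the variance of the excess loss and that of its Hájek projection. For every finite label set, a criterion that imputes the unsampled pairs lowers the cost to $n^{3/2}$, and no nonadaptive procedure does better. With at most three labels, $k$ rounds of adaptive sampling lower it to $n^{1+1/(2k)}$, and unrestricted adaptivity to $n\log n$. With eight labels or more, adaptivity brings no gain. All these orders are exact, and we obtain them for every value of the noise exponent.

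## 1 Introduction

In ranking, a prediction rule decides which of two objects has the larger label, and its empirical risk is a $U$-statistic of degree two. Clémençon, Lugosi and Vayatis (2008) showed that the performance of empirical minimizers is governed by the variance of the Hájek projection of the excess loss, which can be far smaller than the variance of the excess loss itself. If the former is bounded by a power $\alpha\in[0,1]$ of the excess risk, the learning rate is $n^{-1/(2-\alpha)}$.

Computing the empirical risk requires evaluating each candidate rule on all pairs. Clémençon, Bellet and Colin (2015) proposed to minimize instead the *incomplete $U$-statistic* of Blom (1976), an average over $B$ random pairs. Their main result is that $B$ of order $n$ preserves the rate $1/\sqrt n$. For fast rates, their Theorem 3 takes $B$ of order $n^{2/(2-\alpha)}$, so the saving disappears at $\alpha=1$. One may suspect this to be unavoidable, since sampling pairs brings back the very variance that the complete statistic removes.

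Incomplete $U$-statistics have since been studied in similarity learning (Vogel et al., 2018), in distributed computation (Vogel et al., 2019) and in high dimension (Chen and Kato, 2019). Other designs and variance-dependent bounds are considered by Kong and Zheng (2021), Maurer (2022) and Davy et al. (2026). To our knowledge, the budget $n^{2/(2-\alpha)}$ has been neither improved nor shown to be necessary.

This article asks how many pairs a fast rate costs. We first answer for the incomplete $U$-statistic itself, and find that the answer depends on whether the label is binary. We then answer for arbitrary procedures. The starting point is that the risk of a bad rule need not be estimated accurately, provided it is not underestimated. Accuracy is required only for the Bayes rule, whose values on the $\binom n2$ pairs have $O(n)$ degrees of freedom and can therefore be predicted.

Section 2 sets up the framework. Section 3 treats the incomplete ranking risk. Section 4 introduces the imputed criterion and proves its optimality, and Section 5 lists the cases left open. Proofs are given in the Appendix.

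## 2 Background and Preliminaries

### 2.1 Ranking under a Noise Condition

Let $Z=(X,Y)$ be a random pair with $Y$ real, and let $Z',Z_1,\dots,Z_n$ be independent copies of it. A *ranking rule* is a measurable map $r$ with values in $\{-1,+1\}$ such that $r(X,X')=-r(X',X)$ almost surely. Its loss is $H_r(Z,Z')=\mathbb I\{(Y-Y')r(X,X')<0\}$ and its risk is $L(r)=\mathbb EH_r$. Set
$$a(X,X')=\mathbb E[\operatorname{sign}(Y-Y')\mid X,X'].$$
The risk is minimized by the Bayes rule $r^*=\operatorname{sign}a$. With $g_r=r^*\,\mathbb I\{r\ne r^*\}$, the excess loss, its projection and the excess risk are
$$q_r=H_r-H_{r^*}=\operatorname{sign}(Y-Y')\,g_r(X,X'),\qquad h_r(z)=\mathbb E\,q_r(z,Z'),\qquad \Lambda(r)=\mathbb Eq_r=\mathbb E|a\,g_r| .$$

**Definition 1** (Ranking problem). Fix $\alpha\in[0,1]$. A *problem* consists of a law for $Z$ and a class $\mathcal R$ of $M\geq2$ rules such that $a(X,X')\neq0$ almost surely, $r^*\in\mathcal R$, and
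$$\operatorname{Var}h_r(Z)\le c_0\,\Lambda(r)^\alpha\quad\text{for all }r\in\mathcal R.\tag{1}$$
It *has $K$ labels* if $Y$ takes at most $K$ values. It is *transitive* if $r^*(X,X')=\operatorname{sign}(s(X)-s(X'))$ almost surely for some function $s$.

This is the setting of Section 3.3 in Clémençon et al. (2015). The condition $a\ne0$ is what makes their Bayes rule $2\mathbb I\{a\ge0\}-1$ antisymmetric.

Problems with three labels are transitive. Indeed, if $p_1,p_2,p_3$ are the conditional probabilities of the ordered labels given $x$, then
$$a(x,x')=(1+p_2)(1+p_2')\,(s(x)-s(x')),\qquad s(x)=\frac{p_2+p_3}{1+p_2}.\tag{2}$$
With more labels the Bayes rule may have cycles, as nontransitive dice show.

We write
$$V=\log(2M),\qquad \varepsilon_n=(V/n)^{1/(2-\alpha)}.$$
In upper bounds, $C$ denotes a constant that depends only on $c_0$. In lower bounds, $c_0$ and the positive constants $c,C$ are numerical unless stated otherwise. Constants may change from line to line.

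Let $\Pi$ be the set of pairs $i<j$ in $\{1,\dots,n\}$. We denote by $U_n(q)$ the average of $q(Z_i,Z_j)$ over $\Pi$, and set $L_n(r)=U_n(H_r)$. The rate $\varepsilon_n$ of the minimizer of $L_n$ is a consequence of the following inequality.

**Proposition 1** (Arcones, 1995). Let $q$ be a symmetric kernel with $|q|\le1$ and projection $h$. For $n\geq 2$ and $t>0$, with probability at least $1-4e^{-t}$,
$$|U_n(q)-\mathbb Eq|\le C\Big(\sqrt{t\operatorname{Var}(h)/n}+t/n\Big).$$

### 2.2 Procedures with a Limited Budget

The incomplete statistic $\widetilde U_B(q)$ averages $q$ over $B$ pairs drawn uniformly from $\Pi$ with replacement. Let $\widetilde r_B$ minimize $\widetilde U_B(H_r)$ over $\mathcal R$. We compare it with all methods that have the same access to the data.

**Definition 2** (Procedure). A *procedure* observes $Y_1,\dots,Y_n$, may randomize, obtains values $r(X_i,X_j)$ on request, and returns a rule $\widehat r\in\mathcal R$. It has *budget* $B$ if it evaluates each rule on at most $B$ pairs. It has *$k$ rounds* if its requests come in $k$ batches, each of which may depend on the earlier answers.

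Thus $\widetilde r_B$ is a one-round procedure, and so is the minimizer of any Horvitz–Thompson estimate with a label-based design of bounded size. The model describes rules that must be evaluated pair by pair, such as learned preference functions. When a rule comes with explicit scores, its empirical risk can simply be computed by sorting.

## 3 Minimization of the Incomplete Ranking Risk

### 3.1 A Variance Comparison

Sampling adds a variance of order $\mathbb Eq_r^2/B$. For general kernels, a small projection says nothing about $\mathbb Eq^2$. For the excess loss of bipartite ranking, it does.

**Theorem 1** (Variance comparison). Suppose that $Y$ takes two values and $a(X,X')\ne0$ almost surely. Then every ranking rule satisfies
$$\mathbb Eq_r^2\le4\Big(\sqrt{\operatorname{Var}h_r}+\Lambda(r)\Big)^{1/2}.$$
The exponent $1/2$ cannot be increased. With three labels, $\mathbb Eh_r^2$ can be arbitrarily small while $\mathbb Eq_r^2\ge2/9$.

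With two labels, condition (1) therefore implies $\mathbb Eq_r^2\le C\Lambda(r)^{\alpha/4}$.

**Remark 1** (Tournaments). The projection records how $r$ changes the proportion of comparisons won by each object. A tournament whose scores are close to those of a transitive one is itself nearly transitive; see Kendall and Babington Smith (1940) and Fox and Sudakov (2008) for results of this type. Theorem 1 is a statistical form of this rigidity. It needs no assumption keeping the posterior probability away from $0$ and $1$.

### 3.2 Exact Rates

**Theorem 2** (Rates for incomplete $U$-statistics). Let $\alpha\in[0,1]$, $n\ge2$ and $B\ge1$.

(i) For every problem with two labels,
$$\mathbb E\Lambda(\widetilde r_B)\le C\big\{\varepsilon_n+(V/B)^{4/(8-\alpha)}\big\}.$$

(ii) For some problem with two labels and $M=2$, $\ \mathbb E\Lambda(\widetilde r_B)\ge cB^{-4/(8-\alpha)}$.

(iii) For some problem with three labels and $M=2$, $\ \mathbb E\Lambda(\widetilde r_B)\ge cB^{-1/2}$.

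The budget of Clémençon et al. (2015) is thus sharp for their estimator from three labels on. With two labels and $\alpha>0$, the same estimator needs polynomially fewer pairs.

## 4 Imputing the Unsampled Pairs

### 4.1 A Penalized Difference Estimator

For each rule $r$, suppose that preliminary evaluations have produced two objects:

- a *surrogate* $\bar r\in\{-1,+1\}^\Pi$, which predicts the values $r(X_i,X_j)$;
- a probability $p_r$ on $\Pi$ whose weights $\omega_r=1/(\#\Pi\cdot p_r)$ are at most $2$.

The loss $H_{\bar r}(i,j)=\mathbb I\{(Y_i-Y_j)\bar r_{ij}<0\}$ and its average $L_n(\bar r)$ are available without evaluating $r$ again. Let $e_r(I)$ be the indicator that $r$ and $\bar r$ differ on the pair $I$. Draw fresh independent pairs $I_1,\dots,I_m$ from $p_r$, and set
$$\operatorname{Crit}(r)=L_n(\bar r)+\frac1m\sum_{j=1}^m\Big[\omega_r\,(H_r-H_{\bar r})+\lambda\,\omega_r^2\,e_r\Big](I_j).\tag{3}$$

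For $\lambda=0$, this is the difference estimator of survey sampling (Cassel et al., 1976). The last term is a variance penalty, in the spirit of Maurer and Pontil (2009). It prevents a badly predicted rule from being selected by chance, so that only the surrogate of $r^*$ enters the risk bound.

**Proposition 2** (Risk of the imputed minimizer). Let $n\ge V$ and $0<\lambda\le1/2$. Any minimizer $\widehat r$ of (3) satisfies
$$\mathbb E\Lambda(\widehat r)\le C\varepsilon_n+2\lambda\,\mathbb E\Gamma_{r^*}+\frac{8V}{\lambda m},\qquad\text{where }\ \Gamma_r=\frac1{\#\Pi}\sum_{I\in\Pi}\omega_r(I)e_r(I).$$

### 4.2 Upper Bounds

From $m$ uniform pairs, the Bayes rule can be predicted with error rate $O(n/m)$. Optimizing over $\lambda$ then gives a sampling error of order $\sqrt n/m$ in place of $1/\sqrt m$. For transitive problems, further rounds improve the surrogate and also locate its errors.

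**Theorem 3** (Sufficient budgets). Let $\varepsilon\in(0,1]$ and $n\ge V\varepsilon^{\alpha-2}$. For suitable surrogates and parameters, the minimizer of (3) achieves $\mathbb E\Lambda(\widehat r)\le C\varepsilon$

(i) on all problems with $K$ labels, in one round of uniformly drawn pairs, with budget
$$B\le 6\sqrt K\,V\varepsilon^{\alpha/2-2};$$

(ii) on all transitive problems, with arbitrary real labels, in any number $k\ge1$ of rounds, with budget
$$B\le20\,k\,V\varepsilon^{\alpha-2-\alpha/(2k)}.$$

Taking $k=1+\lceil\alpha\log(1/\varepsilon)\rceil$ in (ii) gives a budget of order $V\varepsilon^{\alpha-2}(1+\alpha\log(1/\varepsilon))$. The rules other than $r^*$ need not be transitive or predictable.

**Remark 2** (Computation). In (ii), the surrogate is a linear order obtained by partial sorting with random pivots. Its empirical risk is computed by merge sort (Knight, 1966), and the procedure takes $O(B\log n)$ operations per rule. Ailon and Mohri (2008) earlier used random pivots to turn a preference function into an order with the same expected bipartite loss. In (i), the surrogate comes from the one-inclusion predictor. There we bound the number of evaluations only, and make no claim about running time.

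### 4.3 Lower Bounds

**Theorem 4** (Necessary budgets). Let $\alpha\in[0,1]$ and $\varepsilon\in(0,1]$. In each case below, there are two problems with $M=2$ such that every procedure meeting the stated restriction has $\mathbb E\Lambda(\widehat r)\ge c\varepsilon$ on one of them.

(i) Two labels, and $n\le c\varepsilon^{\alpha-2}$.

(ii) Two labels, $k$ rounds, and $B\le c\varepsilon^{\alpha-2-\alpha/(2k)}$. Here $c$ depends on $k$.

(iii) Two labels, any number of rounds, and $B\le c\varepsilon^{\alpha-2}(1+\alpha\log(1/\varepsilon))$.

(iv) Eight labels, any number of rounds, and $B\le c\varepsilon^{\alpha/2-2}$.

Assertions (ii)–(iv) hold however large $n$ is. The trade-off in (ii) parallels that of sorting in rounds (Alon and Azar, 1988), with $\varepsilon^{-\alpha/2}$ groups to be sorted in place of $n$ items. Assertion (iv) has a different cause. With eight labels, comparisons under the Bayes rule can be made to reveal only whether two hidden locations are equal, which rules out binary search.

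Table 1 collects the results. In each row, a budget of the order shown attains the rate $\varepsilon_n$, and a budget of smaller order does not.

| Method | Problems | Budget | At $\alpha=1$ |
|---|---|---|---|
| Incomplete $U$-statistic | $K\ge3$ | $n^{2/(2-\alpha)}$ | $n^2$ |
| Incomplete $U$-statistic | $K=2$ | $n^{(8-\alpha)/(8-4\alpha)}$ | $n^{7/4}$ |
| Best with one round | $2\le K<\infty$ | $n^{(4-\alpha)/(4-2\alpha)}$ | $n^{3/2}$ |
| Best with $k$ rounds | $K\in\{2,3\}$, or transitive | $n^{1+\alpha/(2k(2-\alpha))}$ | $n^{1+1/(2k)}$ |
| Best overall | $K\in\{2,3\}$, or transitive | $n\log n$ | $n\log n$ |
| Best overall | $8\le K<\infty$ | $n^{(4-\alpha)/(4-2\alpha)}$ | $n^{3/2}$ |

*Table 1: Number of pairs needed for the rate $n^{-1/(2-\alpha)}$, with $\alpha>0$, $M$, $K$ and $k$ fixed. The upper bound in the first row is due to Clémençon et al. (2015).*

## 5 Conclusion

For finite label sets and for transitive problems, the fast rates of the complete ranking risk can be attained with $O(n^{3/2})$ pairs. Plain averaging over sampled pairs falls short of this, and the benefit of adaptive sampling depends on the number of labels.

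Three questions remain. We have not determined the optimal adaptive budget for four to seven labels. For real labels with a nontransitive Bayes rule, the optimal budget at $\alpha=1$ is only located between $n^{3/2}$ and $n^2$. Finally, our lower bounds do not address the dependence on $M$ and $K$.

## Appendix A. Proof of Theorem 1

**The inequality.** Take $Y\in\{0,1\}$ and drop the index $r$. Let $\eta=\mathbb P\{Y=1\mid X\}$ and $w=\eta(1-\eta)$, with primes referring to $X'$. Since $a=\eta-\eta'\ne0$ almost surely, $\eta$ has a continuous distribution function $F$, and $U=F(\eta)$ is uniform on $[0,1]$. Moreover, $(U-U')g=|U-U'||g|$.

Set $b(x)=\mathbb Eg(x,X')$. Then
$$h(x,y)=(y-\eta(x))\,b(x)+\mathbb E\big[|\eta(x)-\eta'|\,|g(x,X')|\big],\tag{4}$$
so that $\operatorname{Var}h\ge\mathbb E\operatorname{Var}(h\mid X)=\mathbb E[wb^2]$. The antisymmetry of $g$, the Cauchy–Schwarz inequality and $w\le1/4$ give
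$$\mathbb E[(Uw-U'w')g]=2\,\mathbb E[Uwb]\le\sqrt{\operatorname{Var}h}.$$
On the other hand, since $|w-w'|\le|\eta-\eta'|$,
$$(Uw-U'w')g=w(U-U')g+U'(w-w')g\ge w|U-U'||g|-|\eta-\eta'||g|.$$
Hence $A:=\mathbb E[w|U-U'||g|]\le\sqrt{\operatorname{Var}h}+\Lambda$.

Splitting according to whether $|U-U'|\le t$ yields $\mathbb E[w|g|]\le t/2+A/t$ for every $t>0$. Thus $\mathbb E[w|g|]\le\sqrt{2A}$. Finally, $\mathbb P\{Y\ne Y'\mid X,X'\}=w+w'+(\eta-\eta')^2$, and therefore
$$\mathbb Eq^2\le2\sqrt{2A}+\Lambda\le4\big(\sqrt{\operatorname{Var}h}+\Lambda\big)^{1/2}.$$

**Example 1: two labels.** For $\varepsilon\in(0,1]$, set $\delta=\varepsilon^{\alpha/4}$ and $\theta=\varepsilon^{1-\alpha/2}/2$. Let $X$ be uniform on $[0,1]$ and $\eta(x)=1/2+\theta(x-1/2)\in[1/4,3/4]$. With $\psi(t)=\min(t,1-t)$, let $r$ differ from $r^*$ exactly on
$$E=\big\{(x,x'):\ |x-x'|\le\delta\,\psi\big((x+x')/2\big)\big\}.$$
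Integration in the coordinates $(x+x')/2$ and $x-x'$ shows that $E$ has area $\delta/2$ and that $\Lambda(r)=\theta\delta^2/12=\varepsilon/24$. Since $w\ge3/16$, we get $\mathbb Eq_r^2\ge3\delta/16$.

The section of $E$ at $x$ is an interval $[x-\ell_-,x+\ell_+]$, where $\ell_\pm=\delta\psi(x\pm\ell_\pm/2)\le\delta/2$. As $\psi$ is $1$-Lipschitz,
$$|b(x)|=|\ell_+-\ell_-|\le\delta(\ell_++\ell_-)/2\le\delta^2/2.$$
The second term of (4) is at most $\theta\delta^2/4$, so $|h_r|\le\delta^2$. Consequently $\operatorname{Var}h_r\le\varepsilon^\alpha$, and $\mathcal R=\{r^*,r\}$ satisfies (1) with $c_0=24$. We also have $\sqrt{\operatorname{Var}h_r}+\Lambda(r)\le2\delta^2$. Letting $\delta\to0$ shows that the exponent is sharp.

**Example 2: three labels.** Let $\varepsilon\le1/2$ and let $X$ be uniform on $[-3,3]$.

- If $|x|\le1$, then $Y\in\{-1,1\}$ has conditional mean $\varepsilon x/6$.
- If $|x|>1$, then $Y=\operatorname{sign}x$ with probability $p=\varepsilon|x|/3$, and $Y=0$ otherwise.

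In (2), $s(x)-1/2$ equals $\varepsilon x/12$ in the first case and $\operatorname{sign}(x)\,p/(4-2p)$ in the second. This function is strictly increasing, so $r^*(x,x')=\operatorname{sign}(x-x')$.

Let $r=r^*$ on $[-1,1]^2$ and $r=-r^*$ elsewhere. By (2), $|a|\le4\varepsilon$ everywhere, and $|a|\ge\varepsilon/6$ when one point is above $1$ and the other below $-1$. Hence $\varepsilon/27\le\Lambda(r)\le4\varepsilon$. The pairs with exactly one point in $[-1,1]$ give $\mathbb Eq_r^2\ge(4/9)(1-\varepsilon)\ge2/9$.

It remains to bound $h_r$. If $|x|\le1$, then $g_r(x,X')=-\operatorname{sign}(X')\mathbb I\{|X'|>1\}$ is centered and $|\operatorname{sign}(y-Y')-y|\le\mathbb I\{Y'\ne0\}$, so $|h_r(x,y)|\le\varepsilon$. If $|x|>1$ and $y=0$, then $|h_r(x,0)|=|\mathbb E[Y'g_r(x,X')]|\le\varepsilon$. The remaining case has probability at most $\varepsilon$. Thus $\mathbb Eh_r^2\le2\varepsilon$, and (1) holds for $\{r^*,r\}$ with $c_0=54$ and every $\alpha$. ∎

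## Appendix B. Proof of Theorem 2

We use the following fact: for $A\ge1$, $\beta\in[0,1]$ and $x,\Lambda\ge0$,
$$A\sqrt{\Lambda^\beta x}\le\Lambda/4+4A^2x^{1/(2-\beta)}.\tag{5}$$
To check it, distinguish whether $\Lambda$ exceeds $(16A^2x)^{1/(2-\beta)}$.

**Assertion (i).** We may assume that $n,B\ge V$. Let $t>0$ and $\tau=t+\log(10M)$. Apply Proposition 1 to $q_r$ and to $q_r^2$, whose projection has variance at most $\mathbb Eq_r^2$. Apply Bernstein's inequality to $\widetilde U_B(q_r)$ given the data. With probability at least $1-e^{-t}$, for all $r\in\mathcal R$,
$$\begin{aligned}
|U_n(q_r)-\Lambda(r)|&\le C\big(\sqrt{\Lambda(r)^\alpha\tau/n}+\tau/n\big),\\
U_n(q_r^2)&\le2\,\mathbb Eq_r^2+C\tau/n,\\
|\widetilde U_B(q_r)-U_n(q_r)|&\le C\big(\sqrt{U_n(q_r^2)\,\tau/B}+\tau/B\big).
\end{aligned}$$
Theorem 1 and (1) give $\mathbb Eq_r^2\le C\Lambda(r)^{\alpha/4}$. Since $\widetilde U_B(q_{\widetilde r_B})\le0$, the excess risk $\Lambda=\Lambda(\widetilde r_B)$ satisfies
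$$\Lambda\le C\Big(\sqrt{\Lambda^\alpha\tau/n}+\sqrt{\Lambda^{\alpha/4}\tau/B}+\tau/n+\tau/B\Big).$$
Two applications of (5) yield $\Lambda\le C(1+t)\{\varepsilon_n+(V/B)^{4/(8-\alpha)}\}$. Integration over $t$ proves (i).

**Assertions (ii) and (iii).** Set $\rho=\varepsilon^{\alpha/4}$ for (ii) and $\rho=1$ for (iii), and define $\varepsilon$ by $B=\rho/\varepsilon^2$. In both cases we need a problem with $\mathbb E\Lambda(\widetilde r_B)\ge c\varepsilon$.

Theorem 4, which is proved independently below, disposes of two cases. If $B$ is bounded by a numerical constant, apply its assertion (ii) with $k=1$ and a small numerical accuracy. If $n\le c\varepsilon^{\alpha-2}$, apply its assertion (i). We may thus assume that $\varepsilon$ is small and that $n\ge c\varepsilon^{\alpha-2}\ge c/\varepsilon$.

Take Example 1 for (ii) and Example 2 for (iii), and write $q=q_r$. Then $c\varepsilon\le\mathbb Eq\le C\varepsilon$, $\operatorname{Var}h_r\le C\varepsilon^\alpha$ and $\mathbb Eq^2\ge c\rho$. Hoeffding's variance formula gives
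$$\operatorname{Var}U_n(q)\le\frac{4\operatorname{Var}h_r}n+\frac2{n(n-1)}\le C\varepsilon^2,\qquad\frac{\operatorname{Var}U_n(q^2)}{(\mathbb Eq^2)^2}\le\frac2{n\,\mathbb Eq^2}\le C\varepsilon^{3/4}.$$
By Chebyshev's inequality, with probability at least $1/2$ we have $|U_n(q)|\le C\varepsilon$ and $v:=U_n(q^2)-U_n(q)^2\ge c\rho$.

Given such data, $\widetilde U_B(q)$ averages $B$ i.i.d. variables with variance $v$ and third absolute central moment at most $2v$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives
$$\mathbb P\{\widetilde U_B(q)<0\mid Z_1,\dots,Z_n\}\ge\Phi\big(-C\varepsilon\sqrt{B/v}\big)-2/\sqrt{Bv}.$$
Here $\varepsilon^2B/v\le C$ and $Bv\ge c\varepsilon^{-3/2}$, so the right side is bounded below by a positive constant for small $\varepsilon$. When $\widetilde U_B(q)<0$, the rule $r$ is selected, and $\Lambda(r)\ge c\varepsilon$. ∎

## Appendix C. Proof of Proposition 2

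Let $\xi=\max_r\{\Lambda(r)-2U_n(q_r)\}$. Proposition 1, a union bound, (1) and (5) show that $\xi\le C(1+t)\varepsilon_n$ with probability at least $1-e^{-t}$. Hence $\mathbb E\xi\le C\varepsilon_n$.

Fix $r$, and condition on the data, on $\bar r$ and on $p_r$. Let $S$ be one summand in (3), and let $D=L_n(r)-L_n(\bar r)$. Since $\lambda\omega_r\le1$, we have $|S|\le2\omega_re_r\le4$, and
$$\mathbb ES=D+\lambda\Gamma_r,\qquad\mathbb ES^2\le4\Gamma_r.$$
The bound $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, gives
$$\mathbb Ee^{-\lambda S/4}\le1-\frac\lambda4(D+\lambda\Gamma_r)+\frac{\lambda^2}4\Gamma_r\le e^{-\lambda D/4}.$$
By independence of the summands,
$$\mathbb E\exp\Big(\frac{\lambda m}4\{L_n(r)-\operatorname{Crit}(r)\}\Big)\le1.$$
Remove the conditioning and sum over $r$. By Jensen's inequality, $\zeta=\max_r\{L_n(r)-\operatorname{Crit}(r)\}$ satisfies $\mathbb E\zeta\le4V/(\lambda m)$.

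Since $\operatorname{Crit}(\widehat r)\le\operatorname{Crit}(r^*)$,
$$\Lambda(\widehat r)\le\xi+2\{L_n(\widehat r)-L_n(r^*)\}\le\xi+2\zeta+2\{\operatorname{Crit}(r^*)-L_n(r^*)\}.$$
The last expression in braces has expectation $\lambda\,\mathbb E\Gamma_{r^*}$. ∎

## Appendix D. Proof of Theorem 3

After discarding observations, we may assume that $n=\lceil V\varepsilon^{\alpha-2}\rceil\le2V\varepsilon^{\alpha-2}$. Then $\varepsilon_n\le\varepsilon$.

**Assertion (i).** We use two published results.

- (Warren, 1968.) If $N\ge d$, then $N$ polynomials of degree at most two in $d$ real variables realize at most $(8eN/d)^d$ sign vectors in $\{-1,+1\}^N$.
- (Haussler, Littlestone and Warmuth, 1994.) For every class of binary functions with VC dimension at most $d$, there is a predictor with the following property. Given $m$ i.i.d. points labeled by a member of the class, it errs on a further independent point with probability at most $2d/m$.

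The counting step is the one used for low-rank matrices by Srebro et al. (2004). If $\pi_i\in\mathbb R^K$ is the conditional law of $Y_i$ given $X_i$, with the labels in increasing order, then
$$a(X_i,X_j)=\sum_{u,v\le K}\operatorname{sign}(u-v)\,\pi_{iu}\pi_{jv}.$$
Let $\mathcal S\subset\{-1,+1\}^\Pi$ be the set of sign vectors realized by these polynomials in $Kn$ variables. On any $8Kn$ pairs, it has at most $(64e)^{Kn}<2^{8Kn}$ restrictions. Its VC dimension is thus at most $8Kn$. Almost surely, it contains the vector of values of $r^*$.

Evaluate every rule on $m$ uniform pairs, and let $\bar r$ be the output of the predictor for $\mathcal S$. If the observed values match no member of $\mathcal S$, choose $\bar r$ arbitrarily. Let $p_r$ be uniform, so that $\omega_r=1$ and all $2m$ pairs can be requested at once. Then $\mathbb E\Gamma_{r^*}\le16Kn/m$.

With $\lambda=\frac12\sqrt{V/(Kn)}$, Proposition 2 gives
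$$\mathbb E\Lambda(\widehat r)\le C\varepsilon+32\sqrt{KnV}/m.$$
Take $m=\lceil\sqrt{KnV}/\varepsilon\rceil$. The budget is $2m\le6\sqrt K\,V\varepsilon^{\alpha/2-2}$.

**Assertion (ii).** Set $\Delta=\lceil4\varepsilon^{-\alpha/(2k)}\rceil$, $m=n\Delta$ and $\lambda=\varepsilon^{1-\alpha}/\Delta$. For each rule $r$, maintain an ordered partition of the indices into buckets, starting from a single bucket. In each of the $k$ rounds, treat every bucket as follows.

1. Draw $\Delta$ pivots uniformly from the bucket, with replacement.
2. Give each member $i$ the score $\sum_p r(X_i,X_p)$, where $p$ runs over the pivots and a comparison of $i$ with itself counts as zero.
3. Split the bucket into groups of equal score, ordered by score.

Let $\bar r$ be any linear order that refines the final partition. Call a pair *unresolved* while its two members share a bucket, and let $\beta_j$ be the fraction of pairs unresolved after round $j$.

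Let $p_r$ be the equal mixture of the uniform law on $\Pi$ and the uniform law on the pairs unresolved after round $k-1$. If there are no such pairs, let $p_r$ be uniform on $\Pi$. The $m$ pairs in (3) can then be requested during round $k$. We have $\omega_r\le2$ everywhere, and $\omega_r\le2\beta_{k-1}$ on the pairs unresolved after round $k-1$.

Now consider $r=r^*$. Scores are monotone in the true order, so $\bar r$ can err only on pairs that are still unresolved after round $k$. Hence $\Gamma_{r^*}\le2\beta_{k-1}\beta_k$.

In a bucket of size $N$, two members whose ranks differ by $d$ stay together only if no pivot falls between them, endpoints included. This has probability at most $e^{-\Delta d/N}$. By Minkowski's inequality, the number of pairs of the bucket that remain unresolved has conditional $L^2$ norm at most
$$(N-1)\sum_{d\ge1}e^{-\Delta d/(2N)}\le\frac4\Delta\binom N2.$$
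Summing over buckets and iterating gives $\|\beta_j\|_2\le(4/\Delta)^j$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Gamma_{r^*}\le2(4/\Delta)^{2k-1}\le\Delta\varepsilon^\alpha/2.$$
Proposition 2 yields $\mathbb E\Lambda(\widehat r)\le C\varepsilon+\varepsilon+8\varepsilon$. The budget is at most $(k+1)n\Delta\le20kV\varepsilon^{\alpha-2-\alpha/(2k)}$. ∎

## Appendix E. Proof of Theorem 4

We construct two laws $P_\sigma$, $\sigma\in\{-1,+1\}$, with Bayes rules $r_\sigma$, and take $\mathcal R=\{r_-,r_+\}$. A procedure then makes at most $2B$ requests. Each observation has the form $Z=(W,u)$, where $W$ includes the label and has the same law under $P_+$ and $P_-$. We say that point $i$ is *opened* when $u_i$ is read. The following is a standard consequence of the chain rule for the Kullback–Leibler divergence.

**Lemma 1.** Suppose that the divergence between the two conditional laws of $u$ given $W$ is always at most $D$. Suppose that the requests of a procedure can be answered by opening points one at a time, each decision depending only on $W_1,\dots,W_n$, the random seed and the values already read. Let $N$ be the number of opened points. If $D\,\mathbb E_+N\le1/2$, then for some $\sigma$ the procedure returns $r_{-\sigma}$ with $P_\sigma$-probability at least $1/4$.

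*Proof.* Given the $W_i$ and the seed, the $u_i$ are independent. Each newly read value therefore follows its conditional law given $W_i$ and adds at most $D$ to the divergence. The two laws of the output thus have divergence at most $D\,\mathbb E_+N\le1/2$. By Pinsker's inequality, the two error probabilities sum to at least $1/2$. ∎

### E.1 Two Labels

Let $T$ be an integer with $\varepsilon^{-\alpha/2}\le T\le A\varepsilon^{-\alpha/2}$, and set $\theta=\min(\varepsilon T,1/T)/2$. Let $X=(t,u)$ be uniform on $\{0,\dots,T-1\}\times(-1/2,1/2)$, and let
$$P_\sigma\{Y=1\mid X\}=\tfrac14+\theta\big(t+\tfrac12+\sigma u\big)\in\big[\tfrac14,\tfrac34\big].$$
The rule $r_\sigma$ ranks by $t+\sigma u$, so the two rules differ only when $t=t'$. Under $P_\sigma$,
$$\Lambda(r_{-\sigma})=\frac\theta{3T}=\frac{\min(\varepsilon,T^{-2})}6\ge\frac\varepsilon{6A^2},\qquad\operatorname{Var}h_{r_{-\sigma}}\le T^{-2}\le\min(\varepsilon,T^{-2})^\alpha.\tag{6}$$
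Thus (1) holds with $c_0=6$.

The law of $W=(t,Y)$ does not depend on $\sigma$. Given $W$, the density of $u$ is at least $1/3$ and lies within $2\theta$ of $1$. Bounding the divergence by the $\chi^2$ distance, we may take
$$D=48\theta^2\le12A^2\varepsilon^{2-\alpha}.$$
By Lemma 1 and (6), it remains to bound $\mathbb E_+N$ in each case.

**Assertion (i).** Take $T=\lceil\varepsilon^{-\alpha/2}\rceil$ and $A=2$, and open all points. Then $N=n$.

For the next two assertions, $T$ is a power of an integer $J$, and we write $t$ in base $J$, most significant digit first. Label probabilities lie in $[1/4,3/4]$. Hence, given $Y$ and any initial digits of $t$, each value of the next digit has probability at most $3/J$.

**Assertion (ii).** Take $J=\lceil\varepsilon^{-\alpha/(2k)}\rceil$, $T=J^k$ and $A=2^k$. Once the requests of round $j$ are made, disclose the $j$th digit of every $t_i$. If the two members of a requested pair agree on their first $j$ digits, open both and disclose them entirely. This determines all the answers of the round.

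Condition on the labels, the seed and everything disclosed before round $j$. The requests of round $j$ are then fixed. The unopened points are independent, each being conditioned only on its label and its first $j-1$ digits. A request therefore opens a new point with probability at most $3/J$, and it opens at most two. Summing over the requests gives
$$\mathbb E_+N\le12B/J\le12B\varepsilon^{\alpha/(2k)}.$$

**Assertion (iii).** Take $J=A=6$ and $T=6^d$, where $d$ is the least positive integer with $6^d\ge\varepsilon^{-\alpha/2}$. Then $d\ge c(1+\alpha\log(1/\varepsilon))$.

To answer a request, disclose digits one at a time, always extending the shorter of the two known prefixes, or the first if their lengths are equal. Stop as soon as the prefixes disagree or both are complete. If they are complete and equal, open both points.

A step that extends a strictly shorter prefix ends the request with conditional probability at least $1/2$. Any other step is followed by such a step. Each request thus discloses at most four digits on average. An opened point has had all its $d$ digits disclosed, so $\mathbb E_+N\le8B/d$.

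In each of the three cases, the restriction in the theorem gives $D\,\mathbb E_+N\le1/2$ when $c$ is small enough.

### E.2 Eight Labels

**The Bayes rule.** Let the labels be $\pm1,\dots,\pm4$, and write $\mathbb P\{Y=\pm j\mid X=x\}=(\mu_j\pm\nu_j)/2$. Distinguishing which of $|Y|$ and $|Y'|$ is larger, we find
$$a(x,x')=\nu^\top G\mu'-\nu'^\top G\mu,\qquad G_{jl}=\mathbb I\{j>l\}+\tfrac12\mathbb I\{j=l\}.\tag{7}$$
For $z,z'\in\mathbb R^3$, define
$$\mu(z)=\tfrac14(1,1,1,1)+\tfrac1{40}(z_1,\,z_2,\,z_3,\,-z_1-z_2-z_3),\qquad Q(z,z')=z_3+z_3'-2z_1z_1'-2z_2z_2'.$$
The coordinates of $\mu(\cdot)$ form a basis of the affine functions on $\mathbb R^3$, and $G$ is invertible. Every affine function is therefore of the form $\nu^\top G\mu(\cdot)$ for a unique $\nu\in\mathbb R^4$, which depends linearly on the function.

Set $J=\lceil\varepsilon^{-\alpha/4}\rceil$, $T=J^2$ and $\theta=\min(\varepsilon T,1/T)/4$, so that $\varepsilon^{-\alpha/2}\le T\le4\varepsilon^{-\alpha/2}$. Let $X=(\iota,t,u,v)$ be uniform on
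$$\{0,1\}\times\{1/J,2/J,\dots,1\}^2\times\{-1,1\}\times[0,1].$$
Under $P_\sigma$, put $z=(t_1,t_2,\|t\|^2+\sigma\theta u)$ and $\mu=\mu(z)$, and define $\nu$ by
$$\nu^\top G\mu(\cdot)=\kappa\,\{\iota\,Q(z,\cdot)+\theta v\}.$$
The vector $\mu$ sums to $1$ and has entries at least $1/8$. Choose the numerical constant $\kappa\in(0,1]$ small enough that $|\nu_j|\le1/16$ always holds. This defines a conditional law of $Y$ in which every label has probability at least $1/32$. By (7) and the symmetry of $Q$,
$$a(x,x')=\kappa\Big[(\iota-\iota')\big\{\|t-t'\|^2+\sigma\theta(u+u')\big\}+\theta(v-v')\Big],$$
which is almost surely nonzero.

If $t\ne t'$, then $\|t-t'\|^2\ge1/T\ge4\theta$. In that case, both Bayes rules equal $\iota-\iota'$ when $\iota\ne\iota'$, and $\operatorname{sign}(v-v')$ otherwise. The two rules differ exactly when $t=t'$, $\iota\ne\iota'$ and $u=u'$. This event has probability $1/(4T)$, and $|a|\ge\kappa\theta$ on it. Therefore
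$$\Lambda(r_{-\sigma})\ge\frac{\kappa\min(\varepsilon,T^{-2})}{16}\ge\frac{\kappa\varepsilon}{256}.$$
Since $|h_{r_{-\sigma}}|\le1/T$, the variance bound in (6) holds again, and (1) is satisfied with $c_0=16/\kappa$.

For fixed $(\iota,v)$, the label probabilities are affine in $z$ with bounded coefficients. As $u$ is centered, the law of $W=(\iota,t,v,Y)$ does not depend on $\sigma$. Given $W$, the probabilities of $u=\pm1$ are at least $1/64$ and lie within $C\theta$ of $1/2$. We may thus take $D=C\theta^2\le C\varepsilon^{2-\alpha}$.

**The number of opened points.** Disclose all the $(\iota_i,v_i,Y_i)$ at the start. Given these, the points are independent, and each value of $t_i$ has probability at most $32/T$.

At a request $(i,l)$, disclose whether $t_i=t_l$. If so, open both points and disclose them entirely. In either case, the answer is determined by what has been disclosed. After the request, also open and disclose any point that has now appeared in more than $T/64$ requests. At most $256B/T$ points are opened for this second reason.

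Consider a request $(i,l)$ in which $i$ is still unopened. Condition on the seed, on the past and on all the $X_j$ with $j\ne i$. The only constraint on $t_i$, beyond $(\iota_i,v_i,Y_i)$, is that it avoids the locations of its at most $T/64$ earlier partners. These locations initially had total probability at most $1/2$. Hence $t_i=t_l$ with conditional probability at most $64/T$. It follows that
$$\mathbb E_+N\le\frac{256B}T+2\cdot2B\cdot\frac{64}T=\frac{512B}T.$$
Thus $D\,\mathbb E_+N\le CB\varepsilon^{2-\alpha/2}$, and Lemma 1 proves assertion (iv). ∎
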